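\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title[Attainability of the plug-in price]{Attainability of the plug-in price for convex risk measures on non-stationary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a law-invariant convex risk measure, and let a bounded loss be hedged with finitely many bounded options, the positions lying in a compact convex set. The plug-in price is the smallest empirical risk of a fixed hedge on $N$ observations. We ask whether it can be realized out of sample, by hedges that use only the past, when nothing is assumed about the data.

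We prove that this is asymptotically possible in every such market if and only if $\rho$ is entropic or the mean. If an upper bound on the price is announced in advance, that bound can be realized in every such market if and only if $\rho$ is a shortfall risk measure with a real-valued loss function of both signs. In all other cases, one option and one structural break defeat every hedging rule. For $\rho$ with the Lebesgue property, we identify the limiting minimax regret as the value of a deterministic game.

For nonnegative losses and every optimized certainty equivalent, the price can be realized up to the factor $\eu/(\eu-1)$, and an announced bound up to the factor $1+1/\eu$. Both factors are sharp for the average value at risk as its level tends to one. For proportional hazard risk measures, no finite factor works in all markets.
\end{abstract}

\maketitle

\section{Introduction}

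A risk manager who hedges from historical data ends up with two numbers. One is computed in sample: the smallest risk that a fixed hedge would have had on the observations. The other is reported by the backtest: the risk of the losses actually incurred, each hedge having been chosen before its outcome was known. The first number deserves to be called a price only if some way of trading keeps the second number below it, at least approximately.

We work in the framework of Bartl and Tangpi \cite{BT}, in which random variables represent losses.

\begin{definition}[Risk measure]
A \emph{risk measure} is a functional $\rho\colon L^\infty\to\R$, over an atomless standard probability space, which is increasing, convex and law-invariant, and satisfies $\rho(0)=0$ and $\rho(X+m)=\rho(X)+m$ for $m\in\R$.
\end{definition}

We write $\rho(\nu)$ for the risk of a random variable with law $\nu$, and $\rho(x):=\rho(\frac1n\sum_i\delta_{x_i})$ for a vector $x\in\R^n$. The main example in practice is the average value at risk at level $u\in(0,1)$,
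\[ \AVaR_u(X)=\inf_{z\in\R}\Big(z+\frac{1}{1-u}E[(X-z)^+]\Big). \]

A \emph{market} consists of a measurable state space $\cX$, a bounded measurable loss $F\colon\cX\to\R$, a bounded measurable vector of options $G\colon\cX\to\R^d$, and a nonempty compact convex set $\cG\subset\R^d$ of positions. In state $s$, the position $g$ leads to the loss
\[ X^g(s):=F(s)+g\cdot G(s). \]
Given observations $s_1,\dots,s_N$, the \emph{plug-in price} is
\[ \pi_N:=\min_{g\in\cG}\rho\big(X^g(s_1),\dots,X^g(s_N)\big). \]

\begin{definition}[Hedging rule]
A \emph{rule} for the horizon $N$ chooses $g_n\in\cG$ as a function of $s_1,\dots,s_{n-1}$, for each $n\le N$. Its \emph{realized risk} is
\[ R_N:=\rho\big(X^{g_1}(s_1),\dots,X^{g_N}(s_N)\big). \]
\end{definition}

For i.i.d.\ observations, it is shown in \cite{BT} that $\pi_N$ converges at a polynomial rate for every $q$-regular risk measure, that is, whenever $\rho$ is bounded on the truncations of each Pareto variable of shape $q$. The choice of $\rho$ affects only the speed. As is pointed out there, however, financial returns are not i.i.d. When $\rho$ is the mean, this is known to be harmless for hedging: online gradient descent achieves $R_N\le\pi_N+C/\sqrt N$ on \emph{every} sequence of observations \cite{Zin}. So we ask:
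\[ \text{For which } \rho \text{ can } \pi_N \text{ be realized without assumptions on the data?} \]

\emph{Our main results} answer this for all risk measures, with no regularity assumption. Each of the following statements refers to all markets and to errors that vanish as $N\to\infty$.
\begin{enumerate}[(1)]
\item The price $\pi_N$ can be realized if and only if $\rho$ is entropic, the mean included (Theorem \ref{thm:entropic}).
\item Let a capital $m$ be fixed in advance. One can guarantee $R_N\le m+o(1)$ whenever $\pi_N\le m$ if and only if $\rho$ is a shortfall risk measure in the sense of \eqref{eq:sf} (Theorem \ref{thm:shortfall}).
\end{enumerate}
The obstruction is not one of estimation. If $\rho$ has the Lebesgue property, the limiting minimax regret equals that of a manager who is always told the current distribution, but not the future ones (Theorem \ref{thm:value}).

The average value at risk fails both tests, and we quantify the failure for nonnegative losses. For every optimized certainty equivalent one can achieve
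\[ R_N\le\frac{\eu}{\eu-1}\,\pi_N+o(1),\qquad\text{or}\qquad R_N\le\Big(1+\frac1\eu\Big)m+o(1)\ \text{ whenever }\pi_N\le m, \]
and neither constant can be lowered for this class. At the regulatory level $u=0.975$, the best factors for $\AVaR_u$ lie in $[1.570,1.582]$ and $[1.363,1.368]$, respectively. On the other hand, there are $q$-regular risk measures for which no finite factor exists.

\subsection{Related literature}

The i.i.d.\ theory has been developed in several directions. See Duchi and Namkoong \cite{DN} and Li \cite{Li} for divergence-based risk measures, Bartl and Eckstein \cite{BE} for the average value at risk under heavy tails, and Kania \cite{Kan} for uniform consistency. Cassel, Mannor and Zeevi \cite{CMZ} use realized risk as a performance criterion for bandits with i.i.d.\ arms.

For arbitrary sequences, the closest work we know is by Even-Dar, Kearns and Wortman \cite{EKW}, who rule out vanishing regret for the Sharpe ratio and for a mean--variance criterion. Mannor, Tsitsiklis and Yu \cite{MTY} prove a related impossibility under long-run constraints. The idea of one past with two possible continuations comes from these papers. General sufficient conditions for learning with non-additive criteria are given by Rakhlin, Sridharan and Tewari \cite{RST}, and competitive algorithms for online problems with norm objectives by Kesselheim, Molinaro and Singla \cite{KMS}. We are not aware of an earlier classification of the risk measures for which the regret vanishes.

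The two classes that emerge are well known from axiomatic work. Weber \cite{Web} characterizes shortfall risk measures by convexity of their acceptance and rejection sets under mixtures. This result underlies the theory of elicitable risk measures \cite{BB,DBBZ,Zie}. Kupper and Schachermayer \cite{KS} single out the entropic family by time consistency. Lemmas \ref{lem:weber} and \ref{lem:exp} below are versions of Weber's theorem and of the classical characterization of exponential utility, and we claim no novelty for them. The new step is to derive their hypotheses from the mere existence of a good rule. This is not automatic, because a manager who cannot decide between two hedges may hold a combination that is better than both. Lemma \ref{lem:separation} overcomes this difficulty.

The constant $\eu/(\eu-1)$ and the exponential weights that produce it come from the rent-or-buy problem \cite{KMMO,KKR,LPR}. We show that hedging an optimized certainty equivalent contains such a problem. The proof of Theorem \ref{thm:value} uses the deterministic calibration method of \cite{KF,VTS}, and the passage to a deterministic game is in the spirit of Vieille \cite{Vie}.

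\subsection{Organization of the paper}

Section \ref{sec:main} states the results. Section \ref{sec:rules} constructs hedging rules for specific risk measures. Section \ref{sec:general} treats general risk measures and completes the two characterizations. The minimax regret is identified in Section \ref{sec:value}, and sharpness of the factors is proved in Section \ref{sec:sharp}. Section \ref{sec:add} deals with stationary data, and the appendix recalls one inequality from online optimization.

\section{Main results}
\label{sec:main}

Rules may depend on $\rho$, on the market and on $N$. Randomization would not lower their expected realized risk: by convexity, one does at least as well by replacing each position with its average over the random seed.

We call a market \emph{elementary} if $\cX$ is finite, $d=1$ and $\cG=[0,1]$. A \emph{one-break model} is a law on $\cX^N$ under which the observations are independent, with one common distribution up to a deterministic time and another one afterwards.

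\subsection{Results for general convex risk measures}

We call $\rho$ \emph{entropic} if $\rho(X)=\gamma^{-1}\log E[\exp(\gamma X)]$ for some $\gamma\in(0,\infty)$, or if $\rho(X)=E[X]$.

\begin{theorem}[Realizing the price]
\label{thm:entropic}
Let $\rho$ be a risk measure.
\begin{enumerate}[(i)]
\item If $\rho$ is entropic, then for every market there are a constant $C$ and rules such that
\[ R_N\le\pi_N+\frac{C}{\sqrt N} \]
for all $N\ge1$ and all sequences of observations.
\item Otherwise there are an elementary market, a constant $c>0$ and, for each large $N$, two one-break models with the following property. For every rule, the event
\[ R_N\ge\pi_N+c \]
has probability at least $1/3$ under one of the two models.
\end{enumerate}
\end{theorem}

In risk-based hedging the capital is usually set aside first, and one only has to make the position acceptable. This weaker goal admits a larger class. We call $\rho$ a \emph{shortfall risk measure} if
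\begin{equation}
\label{eq:sf}
\rho(X)=\inf\{m\in\R: E[l(X-m)]\le0\}
\end{equation}
for a convex nondecreasing $l\colon\R\to\R$ with $l(-1)<0=l(0)$. The condition $l(-1)<0$ excludes the essential supremum.

\begin{theorem}[Realizing a given capital]
\label{thm:shortfall}
Let $\rho$ be a risk measure.
\begin{enumerate}[(i)]
\item If $\rho$ is a shortfall risk measure, then for every market and $m\in\R$ there are a constant $C$ and rules such that
\[ R_N\le m+\frac{C}{\sqrt N} \]
for all $N\ge1$ and all sequences with $\pi_N\le m$.
\item Otherwise there are an elementary market, a constant $c>0$ and, for each large $N$, two one-break models with the following property. For every rule, the event
\[ \pi_N\le-c\quad\text{and}\quad R_N\ge c \]
has probability at least $1/3$ under one of the two models.
\end{enumerate}
\end{theorem}

The coherent shortfall risk measures are the expectiles of level at least $1/2$, and $\AVaR_u$ is not among them \cite{Web,BB}. So, among coherent risk measures, only the mean passes the first test and only these expectiles pass the second.

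We next determine how much is lost in a given market. We say that $\rho$ has the \emph{Lebesgue property} if
\begin{equation}
\label{eq:leb}
\lim_{p\downarrow0}\rho\big(p\delta_M+(1-p)\delta_0\big)=0\quad\text{for every }M>0.
\end{equation}
This holds for all $q$-regular risk measures \cite{BT}. Define the minimax regret by
\[ \Reg_N:=\inf_{\text{rules}}\ \sup_{s_1,\dots,s_N}(R_N-\pi_N). \]
Given weights $\lambda_1,\dots,\lambda_J>0$ with sum one, laws $\mu^1,\dots,\mu^J$ on $\cX$ and positions $h_1,\dots,h_J\in\cG$, set
\begin{equation}
\label{eq:Phi}
\Phi(h_1,\dots,h_J):=\rho\Big(\sum_{j=1}^J\lambda_j\,\mu^j\circ(X^{h_j})^{-1}\Big),\qquad
\Phi^\ast:=\min_{g\in\cG}\Phi(g,\dots,g).
\end{equation}
We call $(\lambda_j,\mu^j)$ the $j$-th \emph{regime}. With equal weights $\lambda_j=1/J$, let
\[ V_J:=\sup_{\mu^1}\inf_{h_1}\cdots\sup_{\mu^J}\inf_{h_J}\big(\Phi(h_1,\dots,h_J)-\Phi^\ast\big). \]
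This game involves no sampling, and each regime is disclosed before the manager acts in it.

\begin{theorem}[Minimax regret]
\label{thm:value}
If $\rho$ has the Lebesgue property, then in every market
\[ \lim_{N\to\infty}\Reg_N=\lim_{J\to\infty}V_J=\sup_{J\ge1}V_J. \]
\end{theorem}

Dependence alone causes no such loss.

\begin{proposition}[Stationary data]
\label{prop:stationary}
If $\rho$ has the Lebesgue property, then in every market there are rules such that $R_N-\pi_N\to0$ almost surely for every stationary sequence of observations.
\end{proposition}

\subsection{Results for AVaR and OCE risk measures}

An \emph{optimized certainty equivalent} (OCE) is a risk measure of the form
\[ \rho(X)=\inf_{z\in\R}\big(z+E[l(X-z)]\big), \]
where $l\colon\R\to\R$ is convex and nondecreasing, $l(0)=0$ and $1\in\partial l(0)$. The average value at risk is an example. A multiplicative guarantee needs a reference point, so we consider \emph{nonnegative markets}, in which $X^g(s)\ge0$ for all $g\in\cG$ and $s\in\cX$. By cash invariance, this amounts to measuring losses from a known lower bound.

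\begin{theorem}[Factors for OCE]
\label{thm:oce}
Let $\rho$ be an OCE and let the market be nonnegative.
\begin{enumerate}[(i)]
\item There are a constant $C$ and rules such that, for all $N$ and all sequences,
\[ R_N\le\frac{\eu}{\eu-1}\,\pi_N+\frac{C}{N^{1/3}}. \]
\item For every $m>0$ there are a constant $C$ and rules such that, for all $N$ and all sequences with $\pi_N\le m$,
\[ R_N\le\pi_N+\frac m\eu+\frac{C}{N^{1/3}}. \]
\end{enumerate}
\end{theorem}

Let $\Gamma(\rho)$ be the infimum of all $\Gamma\ge1$ such that every nonnegative market admits rules with $R_N\le\Gamma\pi_N+o(1)$, uniformly over sequences. Let $\Gamma_0(\rho)$ be the infimum of all $\Gamma\ge1$ such that every nonnegative market and every $m>0$ admit rules with $R_N\le\Gamma m+o(1)$, uniformly over sequences with $\pi_N\le m$. Clearly $\Gamma_0(\rho)\le\Gamma(\rho)$.

\begin{proposition}[Sharpness of the factors]
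\label{prop:sharp}
Let $u\in[1/2,1)$, $K:=\lfloor1/(1-u)\rfloor$ and $a:=(1-1/K)^K$. Then
\[ \frac{1}{1-a}\le\Gamma(\AVaR_u)\le\frac{\eu}{\eu-1}
\qquad\text{and}\qquad
1+a\le\Gamma_0(\AVaR_u)\le1+\frac1\eu. \]
The lower bounds need only elementary markets, and they converge to the upper bounds as $u\to1$.
\end{proposition}

Theorem \ref{thm:oce} does not extend to all regular risk measures. For $q\in(1,\infty)$, the proportional hazard risk measure is given on nonnegative losses by $\rho_q(X)=\int_0^\infty P[X>x]^{1/q}\,dx$. It is coherent, and $q'$-regular for every $q'>q$.

\begin{proposition}[No finite factor]
\label{prop:ph}
For every $q\in(1,\infty)$ we have $\Gamma(\rho_q)=\Gamma_0(\rho_q)=\infty$.
\end{proposition}

\begin{remark}
We do not determine the exact factors of $\AVaR_u$ for a fixed level $u$, nor whether the remainder $N^{-1/3}$ is optimal. Unlike \cite{BT}, we assume throughout that $\cG$ is convex.
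\end{remark}

\section{Hedging rules for entropic, shortfall and OCE risk measures}
\label{sec:rules}

Let $B$ be a bound for $|X^g(s)|$ over $g\in\cG$ and $s\in\cX$, and let $|\cdot|$ denote the Euclidean norm. In this section, $C$ depends only on $\rho$, $m$, $B$, $\sup|G|$ and the diameter of $\cG$, and may change from line to line. We write $X_n:=X^{g_n}(s_n)$.

\begin{proof}[Proof of part (i) of Theorems \ref{thm:entropic} and \ref{thm:shortfall}]
\begin{enumerate}[(a)]
\item For the mean, apply Lemma \ref{lem:ogd} with $\varphi(x)=x$. For $\gamma>0$, the same lemma with $\varphi(x)=\exp(\gamma x)$ gives $\exp(\gamma R_N)\le\exp(\gamma\pi_N)+C/\sqrt N$. Take logarithms and use $\pi_N\ge-B$.
\item For a shortfall risk measure, apply Lemma \ref{lem:ogd} with $\varphi(x)=l(x-m)$. If $\pi_N\le m$, the convex function $\psi(r):=\frac1N\sum_nl(X_n-m-r)$ satisfies $\psi(0)\le\varepsilon:=C/\sqrt N$. It also satisfies $\psi(r_0)\le l(-1)<0$ for $r_0:=B+|m|+1$. By convexity, $\psi(r)\le0$ at $r=r_0\varepsilon/(\varepsilon+|l(-1)|)$. Hence $R_N\le m+C/\sqrt N$.
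\qedhere
\end{enumerate}
\end{proof}

For an OCE, the function to which gradient descent should be applied depends on the optimal threshold $z$, which is known only at the end. We split the risk into a purchase cost for the threshold and a rent that decreases with it, and then raise the threshold gradually.

\begin{proof}[Proof of Theorem \ref{thm:oce}]
\begin{enumerate}[(a)]
\item For $z\in[0,B]$ set
\[ b(z):=z+l(-z),\qquad r_z(x):=l(x-z)-l(-z). \]
The slopes of $l$ are at most $1$ on $(-\infty,0]$ and at least $1$ on $[0,\infty)$. Therefore $b$ is nondecreasing with $b(0)=0$, and
\begin{equation}
\label{eq:rentbuy}
\rho(X)=\min_{z\in[0,B]}\big(b(z)+E[r_z(X)]\big)\quad\text{for }0\le X\le B.
\end{equation}
Each $r_z$ is convex. For $x\in[0,B]$, the map $z\mapsto r_z(x)$ is nonnegative, nonincreasing and $C$-Lipschitz. Put $Z:=[0,B]$ in part (i), and $Z:=\{z\in[0,B]:b(z)\le m\}$ in part (ii).

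\item Split the periods into $K:=\lceil N^{1/3}\rceil$ consecutive blocks $I_1,\dots,I_K$ of length at most $2N/K$, and let
\[ c_k(z):=\min_{g\in\cG}\frac1N\sum_{n\in I_k}r_z(X^g(s_n)). \]
This function is nonnegative, nonincreasing and $(C/K)$-Lipschitz. For $\theta\in[0,1]$ and $0\le k\le K$, define
\[ v_k(\theta):=\min_{z\in Z}\Big(\theta b(z)+\sum_{i\le k}c_i(z)\Big), \]
let $z_k=z_k(\theta)$ be the largest minimizer, and write $v:=v_K$.

Adding a nonincreasing function cannot decrease the largest minimizer, so $z_0\le\dots\le z_K$. Moreover $v_0=0$ and $v_k(\theta)\ge v_{k-1}(\theta)+c_k(z_k)$, which is the be-the-leader inequality of \cite{KV}. Consequently
\begin{equation}
\label{eq:btl}
\sum_{k=1}^Kc_k(z_{k-1})\le\sum_{k=1}^Kc_k(z_k)+\frac CK(z_K-z_0)\le v(\theta)+\frac CK.
\end{equation}
By \eqref{eq:rentbuy} we also have $v(1)\le\pi_N$. In part (ii) this uses that a threshold $z$ attaining $\pi_N$ satisfies $b(z)\le\pi_N\le m$, and so lies in $Z$.

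\item Consider the rule that, in block $k$, restarts Lemma \ref{lem:ogd} with $\varphi=r_{z_{k-1}}$. It uses only past observations. Denote its realized risk by $R^\theta$. Choosing $z=z_K$ in \eqref{eq:rentbuy} and using $r_{z_K}\le r_{z_{k-1}}$ on $[0,B]$, we get
\[ R^\theta\le b(z_K)+\sum_{k=1}^Kc_k(z_{k-1})+C\sqrt{K/N}. \]
With $\varepsilon:=CN^{-1/3}$, it follows from \eqref{eq:btl} that
\begin{equation}
\label{eq:Rtheta}
R^\theta\le b(z_K(\theta))+v(\theta)+\varepsilon.
\end{equation}

\item Let $\theta_j:=j/N$ and $w:=1+1/N$. Using $z_K(\theta_j)$ as a competitor in $v(\theta_{j-1})$ shows that $b(z_K(\theta_j))\le N(v(\theta_j)-v(\theta_{j-1}))$. Thus \eqref{eq:Rtheta} gives
\[ \frac{w^{j-1}}N\big(R^{\theta_j}-\varepsilon\big)\le w^jv(\theta_j)-w^{j-1}v(\theta_{j-1}) \]
for $1\le j\le N$, and summation yields
\begin{equation}
\label{eq:telescope}
\sum_{j=1}^N\frac{w^{j-1}}N\big(R^{\theta_j}-\varepsilon\big)\le w^N\pi_N-v(0).
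\end{equation}
The weights $w^{j-1}/N$ sum to $w^N-1$.

In part (i), hold in each period the average of the positions of these $N$ rules, with these weights normalized. Convexity of $\rho$, \eqref{eq:telescope} and $v(0)\ge0$ give $R_N\le\frac{w^N}{w^N-1}\pi_N+\varepsilon$.

In part (ii), include also the rule for $\theta=0$, with weight $1$. It satisfies $R^0\le m+v(0)+\varepsilon$ by \eqref{eq:Rtheta}. The total weight is now $w^N$, so $R_N\le\pi_N+m/w^N+\varepsilon$. Both claims follow since $|w^N-\eu|\le C/N$.
\qedhere
\end{enumerate}
\end{proof}

\section{General law-invariant risk measures}
\label{sec:general}

This section proves part (ii) of Theorems \ref{thm:entropic} and \ref{thm:shortfall}. We first show that within a regime no rule does noticeably better than its own average position. We then show that if the ranking of two hedges can depend on what happens afterwards, there is a market in which no single position suits both continuations. Finally, we identify the risk measures without such a dependence.

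For vectors, $(x,y)$ denotes concatenation, inequalities are coordinatewise, and a scalar is added to every coordinate. We write $\mathcal W_1$ for the first-order Wasserstein distance.

\begin{lemma}
\label{lem:basic}
Let $\rho$ have the Lebesgue property.
\begin{enumerate}[(i)]
\item For each $B$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $|\rho(\nu)-\rho(\nu')|\le\omega(\mathcal W_1(\nu,\nu'))$ for all laws $\nu,\nu'$ on $[-B,B]$.
\item On a finite probability space, $\rho(E[X|\mathcal H])\le\rho(X)$ for every $\sigma$-field $\mathcal H$. In particular $E[X]\le\rho(X)$.
\item Raising a largest coordinate of $x\in\R^n$ by $r\ge0$ raises $\rho(x)$ by at least $r/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $|X|,|Y|\le B$ and $A:=\{|X-Y|>\varepsilon\}$, so that $Y\le X+\varepsilon+2B1_A$. For $\lambda\in(0,1)$, convexity gives
\[ \rho(X+2B1_A)\le(1-\lambda)\rho(X)+\lambda\rho\big(X+\tfrac{2B}\lambda1_A\big)\le\rho(X)+2\lambda B+\rho\big(\tfrac{2B}\lambda1_A\big). \]
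Fix $\varepsilon$ and $\lambda$ small, and then use \eqref{eq:leb} together with $P[A]\le E|X-Y|/\varepsilon$.

(ii) For uniform weights, $E[X|\mathcal H]$ is an average of permutations of $X$. Rational weights reduce to this case by splitting atoms, and general weights follow from (i).

(iii) Let $x_n$ be a largest coordinate and let $e_i$ be the unit vectors. Then $x+re_i$ is a convex combination of $x+re_n$ and of the same vector with coordinates $i$ and $n$ exchanged. Hence
\[ \rho(x)+\frac rn\le\frac1n\sum_i\rho(x+re_i)\le\rho(x+re_n). \qedhere \]
\end{proof}

Let $\cX$ be finite. Fix weights $\lambda_1,\dots,\lambda_J>0$ with sum one and a finite set $\cQ$ of laws on $\cX$. Split the periods into consecutive intervals $I_j$ of length $\lambda_jN+O(1)$. Let $S_n^\mu\sim\mu$, for $n\le N$ and $\mu\in\cQ$, be independent. In the \emph{scenario} $(\mu^1,\dots,\mu^J)\in\cQ^J$, the observation in period $n\in I_j$ is $S_n:=S_n^{\mu^j}$.

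Given a rule, let $\bar g_j\in\cG$ be its average position over $I_j$. For each realization of the variables $S_n^\mu$, the position $\bar g_j$ depends on the scenario only through $\mu^1,\dots,\mu^j$.

\begin{lemma}
\label{lem:regimes}
Let $\rho$ have the Lebesgue property and let $\varepsilon>0$. With probability tending to one as $N\to\infty$, uniformly over rules, we have in all scenarios simultaneously
\[ R_N\ge\Phi(\bar g_1,\dots,\bar g_J)-\varepsilon\qquad\text{and}\qquad\pi_N\le\Phi^\ast+\varepsilon. \]
\end{lemma}

\begin{proof}
There are finitely many scenarios, so fix one. For each $j$ and $s$, the vector
\[ \sum_{n\in I_j}\big(1_{\{S_n=s\}}-\mu^j(s)\big)\,(1,g_n) \]
is a sum of bounded martingale differences. By Chebyshev's inequality, all these vectors have norm at most $N^{2/3}$ with probability $1-O(N^{-1/3})$.

On this event, for $\mu^j(s)>0$, the cell $\{n\in I_j:S_n=s\}$ has relative size $\lambda_j\mu^j(s)+O(N^{-1/3})$, and the average of $g_n$ over the cell is $\bar g_j+O(N^{-1/3})$. The other cells are almost surely empty. By Lemma \ref{lem:basic}(ii), replacing the realized losses by their cell averages does not increase the risk. Since $X^g(s)$ is affine in $g$, the first claim follows from Lemma \ref{lem:basic}(i). For the second, apply Lemma \ref{lem:basic}(i) to a fixed position attaining $\Phi^\ast$.
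\end{proof}

\begin{definition}[Reversal]
We say that $\rho$ has a \emph{reversal at the levels} $(m,m')$ if there are $x,x'\in\R^k$ and $y,y'\in\R^{k'}$, with $k,k'\ge1$, such that
\[ \rho(x,y)\le m<\rho(x',y)\qquad\text{and}\qquad\rho(x',y')\le m'<\rho(x,y'). \]
\end{definition}

A reversal does not by itself defeat the manager, since a point between $x$ and $x'$ may meet both targets. The next lemma replaces it with one that leaves no such compromise.

\begin{lemma}
\label{lem:separation}
Let $\rho$ have the Lebesgue property and a reversal at $(m,m')$. Then there are $c>0$, vectors $\tilde x,\tilde x'$ of equal length, and vectors $\tilde y,\tilde y'$ of equal length such that
\[ \rho(\tilde x,\tilde y)\le m-c,\qquad\rho(\tilde x',\tilde y')\le m'-c, \]
while every $z$ in the segment $[\tilde x,\tilde x']$ satisfies
\[ \rho(z,\tilde y)\ge m+c\qquad\text{or}\qquad\rho(z,\tilde y')\ge m'+c. \]
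\end{lemma}

\begin{proof}
Subtracting a small constant from all four vectors of the reversal, we may assume that all its inequalities are strict.
\begin{enumerate}[(a)]
\item We first move the segment $[x,x']$ to the boundary of $A':=\{z:\rho(z,y')\le m'\}$. For $t\in[0,1]$ let $x_t:=(1-t)x+tx'$ and
\[ v(t):=\max\{r\in\R:x_t+r\in A'\},\qquad w(t):=x_t+v(t). \]
The maximum exists because $A'$ is nonempty, closed and stable under decreasing coordinates, and $\rho$ dominates the mean. The same stability shows that $v$, and hence $w$, is Lipschitz. Since $x\notin A'$ and $x'\in A'$, we have $w(0)\le x$ and $w(1)\ge x'$. Thus
\[ \rho(w(0),y)<m<\rho(w(1),y). \]

\item Next we insert a coordinate in which $\rho$ is strictly increasing. Let $M$ exceed all coordinates of $y$ and of every $w(t)$. Repeating each coordinate of each vector the same number of times changes none of the risks above. We do so, keep the notation, and let $n$ be the new length of $(x,y)$.

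For $h\in[M,M+1]$, let $y_h$ be $y$ with its last coordinate replaced by $h$, and set
\[ f(t,h):=\rho(w(t),y_h)-m. \]
If the number of repetitions is large, Lemma \ref{lem:basic}(i) gives $f(0,h)<0<f(1,h)$ for all $h\in[M,M+1]$. The function $f$ is Lipschitz, and by Lemma \ref{lem:basic}(iii),
\begin{equation}
\label{eq:slope}
f(t,h')-f(t,h)\ge\frac{h'-h}n\quad\text{for }h\le h'.
\end{equation}

\item Let $H(t)$ be the unique minimizer of $|f(t,\cdot)|$ on $[M,M+1]$. If $H(t)<H(t')$, then $f(t,H(t))\ge0\ge f(t',H(t'))$, and \eqref{eq:slope} yields
\[ \frac{H(t')-H(t)}n\le f(t,H(t'))-f(t',H(t')). \]
So $H$ is Lipschitz. As $H(0)=M+1$ and $H(1)=M$, there is $t\in(0,1)$ at which $w$ and $H$ are differentiable and $H'(t)<0$.

Then $h:=H(t)$ lies in $(M,M+1)$, so $f(t',H(t'))=0$ for all $t'$ near $t$. With $\beta:=|H'(t)|/(2n)$, it follows from \eqref{eq:slope} that
\begin{equation}
\label{eq:drop}
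f(t-\tau,h)\le-\beta\tau\quad\text{for all small }\tau>0.
\end{equation}

\item Let $A:=\{z:\rho(z,y_h)\le m\}$. By \eqref{eq:drop}, the point $\tilde x:=w(t-\tau)+\beta\tau$ belongs to $A$, and $\tilde x':=w(t+\tau)$ belongs to $A'$. Since $w$ is differentiable at $t$, for small $\tau$ their midpoint satisfies
\[ z^\ast\ge w(t)+\beta\tau/4. \]
By the definition of $v$, this implies $z^\ast\notin A'$. Further, the convex function $r\mapsto\rho(w(t)+r,y_h)$ equals $m$ at $r=0$. By \eqref{eq:drop} and monotonicity, it is smaller than $m$ at some $r<0$. It therefore exceeds $m$ for all $r>0$, and so $z^\ast\notin A$.

As $A$ and $A'$ are convex, they meet $[\tilde x,\tilde x']$ on opposite sides of $z^\ast$, and no point of the segment lies in both. By compactness, there is $c>0$ such that
\[ \max\{\rho(z,y_h)-m,\ \rho(z,y')-m'\}\ge2c\quad\text{for all }z\in[\tilde x,\tilde x']. \]
Subtracting $c$ from $\tilde x$, $\tilde x'$, $y_h$ and $y'$ gives the required vectors.
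\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:weber}
If $\rho$ has the Lebesgue property and no reversal at $(0,0)$, then it is a shortfall risk measure.
\end{lemma}

\begin{proof}
\begin{enumerate}[(a)]
\item Let $a,b$ be vectors of equal length. If $\rho(a),\rho(b)\le0<\rho(a,b)$, then $x=y=a$ and $x'=y'=b$ form a reversal. If $\rho(a,b)\le0<\rho(a),\rho(b)$, then $x=y'=a$ and $x'=y=b$ form a reversal. By cash invariance, we conclude that $\rho(a,b)$ always lies between $\rho(a)$ and $\rho(b)$.

By iteration and Lemma \ref{lem:basic}(i), the risk of any mixture of two finitely supported laws lies between their risks.

\item Let $D\subset\R$ be finite and contain $\pm1$. In the simplex of laws on $D$, the set $\mathcal A:=\{\rho\le0\}$ and its complement are nonempty and convex by (a). Hence there is a nonzero $l_D\colon D\to\R$ whose integral is nonpositive on $\mathcal A$ and nonnegative on the complement.

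The set $\mathcal A$ is closed and contains a relative neighborhood of $\delta_{-1}$. In particular $\{\nu:\int l_D\,d\nu<0\}$ is nonempty. This set is contained in $\mathcal A$, and taking its closure gives $\mathcal A=\{\nu:\int l_D\,d\nu\le0\}$. It follows that $l_D(1)>0>l_D(-1)$, and we normalize $l_D(-1)=-1$.

For $x>0$, the value $l_D(x)$ is determined by which mixtures of $\delta_x$ and $\delta_{-1}$ lie in $\mathcal A$. For $x\le0$, it is then determined by the mixtures of $\delta_x$ and $\delta_1$. So the $l_D$ are restrictions of a single function $l\colon\R\to\R$, and
\begin{equation}
\label{eq:halfspace}
\rho(\nu)\le0\iff\int l\,d\nu\le0\quad\text{for all finitely supported }\nu.
\end{equation}

\item Let $\nu$ be finitely supported with mean at least $x$. Choose a small $\lambda>0$ and a law $\nu'$ on $\{-1,1\}$ such that $l$ has integral zero under $\lambda\nu+(1-\lambda)\nu'$. By \eqref{eq:halfspace}, monotonicity and Lemma \ref{lem:basic}(ii), the law $\lambda\delta_x+(1-\lambda)\nu'$ has nonpositive risk. Hence $l(x)\le\int l\,d\nu$, which shows that $l$ is convex and nondecreasing.

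Since $l(0)\le0<l(x)$ for $x>0$, continuity gives $l(0)=0$. Now \eqref{eq:sf} follows from \eqref{eq:halfspace} for simple $X$, and for all bounded $X$ by uniform approximation.
\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:exp}
If $\rho$ has the Lebesgue property and no reversal at any levels, then it is entropic.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:weber}, $\rho$ has the form \eqref{eq:sf}. Fix $r\in\R$, and suppose that $x,x'\in\R^k$ satisfy
\[ \sum_il(x_i)<\sum_il(x_i')\qquad\text{and}\qquad\sum_il(x_i'+r)<\sum_il(x_i+r). \]
The range of $l$ contains a neighborhood of zero. So there are constant vectors $y,y'$, of the same large length, such that $l$ sums to zero over the coordinates of $(x,y)$, and $l(\cdot+r)$ sums to zero over those of $(x',y')$. This is a reversal at $(0,-r)$, which is excluded.

Therefore $\int l\,d\sigma\cdot\int l(\cdot+r)\,d\sigma\ge0$ for every finitely supported signed measure $\sigma$ of total mass zero, first for rational weights and then by density. The two linear functionals of $\sigma$ must then be linearly dependent, and the first is nonzero. Taking $\sigma=\delta_x-\delta_0$, we obtain a number $a(r)$ with
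\[ l(x+r)=l(r)+a(r)l(x)\quad\text{for all }x\in\R. \]
Exchanging $x$ and $r$ and setting $x=1$ gives $a=1+\kappa l$ for some constant $\kappa$.

If $\kappa=0$, then $l$ is additive and continuous, hence linear, and $\rho$ is the mean. Otherwise $a$ is continuous, $a(0)=1$ and $a(x+r)=a(x)a(r)$. Thus $l(x)=(\exp(\gamma x)-1)/\kappa$ for some $\gamma$. As $l$ is convex, nondecreasing and nonconstant, both $\kappa$ and $\gamma$ are positive.
\end{proof}

\begin{proof}[Proof of part (ii) of Theorems \ref{thm:entropic} and \ref{thm:shortfall}]
\begin{enumerate}[(a)]
\item Suppose that \eqref{eq:leb} fails. By monotonicity there are $M,c>0$ with $\rho(p\delta_M+(1-p)\delta_0)\ge2c$ for all $p\in(0,1]$. Take the elementary market with three states and
\[ X^g(+)=2Mg-c,\qquad X^g(-)=2M(1-g)-c,\qquad X^g(0)=-c. \]
The deterministic sequences $(+,0,\dots,0)$ and $(-,0,\dots,0)$ are one-break models with $\pi_N=-c$. On one of them the first loss is at least $M-c$, and then $R_N\ge c$. This proves both claims.

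\item Suppose that $\rho$ has the Lebesgue property. If it is not entropic, it has a reversal at some levels $(m,m')$ by Lemma \ref{lem:exp}. If it is not a shortfall risk measure, we may take $m=m'=0$ by Lemma \ref{lem:weber}.

Take the vectors of Lemma \ref{lem:separation}. Let $\cX$ be the disjoint union of three sets, indexing the coordinates of $\tilde x$, $\tilde y$ and $\tilde y'$. For $g\in[0,1]$, let the losses on these sets be $(1-g)\tilde x+g\tilde x'$, $\tilde y$ and $\tilde y'$, respectively. Use two regimes, with weights proportional to the lengths of $\tilde x$ and $\tilde y$. The first regime is uniform on the first set. The second is uniform on either the second or the third set, which gives two one-break models.

The position $\bar g_1$ is the same in both scenarios. By Lemmas \ref{lem:regimes} and \ref{lem:separation}, with probability tending to one uniformly over rules, either
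\[ \pi_N\le m-c/2\quad\text{and}\quad R_N\ge m+c/2 \]
in the first scenario, or the same holds with $m'$ in the second. For large $N$, one of these events has probability at least $1/3$.
\qedhere
\end{enumerate}
\end{proof}

\section{The minimax regret}
\label{sec:value}

The lower bound in Theorem \ref{thm:value} follows from Lemma \ref{lem:regimes}. For the upper bound, we use calibrated forecasts to sort an arbitrary sequence into groups whose empirical laws are known in advance. Because $\rho$ ignores the order of the losses, these groups can be treated as consecutive regimes, although they are interleaved in time.

\begin{proof}[Proof of Theorem \ref{thm:value}]
Rounding $(F,G)$ to a fine finite grid changes $\Reg_N$ and $V_J$ by an arbitrarily small amount, uniformly in $N$ and $J$. Identifying states with the same value of $(F,G)$ changes neither. So we may assume that $\cX$ is finite. Let $\Delta\subset\R^{\cX}$ be the simplex of laws. By Lemma \ref{lem:basic}(i), the payoff $\Phi-\Phi^\ast$ is continuous on $(\Delta\times\cG)^J$.
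\begin{enumerate}[(a)]
\item Fix $J$ and $\varepsilon>0$. Restricting the regimes to a sufficiently fine finite net $\cQ\subset\Delta$ lowers $V_J$ by at most $\varepsilon$. Given a rule with a large horizon, pick a realization for which the conclusion of Lemma \ref{lem:regimes} holds. The maps $(\mu^1,\dots,\mu^j)\mapsto\bar g_j$ form a strategy in the restricted game, so some scenario has payoff at least $V_J-\varepsilon$. In that scenario $R_N-\pi_N\ge V_J-3\varepsilon$. Hence $\liminf_N\Reg_N\ge\sup_JV_J$.

\item For the converse, fix $\eta>0$. Choose a finite set $\cQ\subset\Delta$ and a continuous partition of unity $(\chi_\mu)_{\mu\in\cQ}$ on $\Delta$ such that $\chi_\mu(p)=0$ for $|p-\mu|>\eta$. Let $Q$ be the cardinality of $\cQ$, let $J>Q$, and set $T:=N/(J-Q)$. Fix an optimal strategy $h_j=h_j(\mu^1,\dots,\mu^j)$ in the game defining $V_J$.

Our rule keeps one open \emph{account} for each label $\mu\in\cQ$. Accounts are numbered in the order of opening, with ties broken arbitrarily. Account $j$ has a label $\mu^j$ and the position $h_j(\mu^1,\dots,\mu^j)$. In period $n$, the rule makes a forecast $p_n\in\Delta$, specified in (c). It gives the weight $w_{j,n}:=\chi_{\mu^j}(p_n)$ to each open account and zero to the others, and holds
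\[ g_n:=\sum_jw_{j,n}h_j. \]
After the period, each account whose accumulated weight has reached $T$ is closed, and a new one with the same label is opened.

At most $N/T=J-Q$ accounts are closed, so at most $J$ are opened. We add accounts of weight zero to have exactly $J$. Their total weights $W_j$ satisfy $W_j\le T+1$ and $\sum_jW_j=N$. Therefore
\begin{equation}
\label{eq:weights}
\sum_{j=1}^J\Big|\frac{W_j}N-\frac1J\Big|=2\sum_{j=1}^J\Big(\frac{W_j}N-\frac1J\Big)^+\le\frac{2Q}{J-Q}+\frac{2J}N.
\end{equation}

\item Let $M_{j,n}:=\sum_{i\le n}w_{j,i}(\delta_{s_i}-p_i)\in\R^{\cX}$. Before period $n$, define the continuous map
\[ \xi(p):=\sum_{j\text{ open}}\chi_{\mu^j}(p)M_{j,n-1}. \]
By Brouwer's theorem there is $p_n\in\Delta$ which equals the Euclidean projection of $p_n+\xi(p_n)$ onto $\Delta$. It satisfies $\xi(p_n)\cdot(\delta_s-p_n)\le0$ for every $s\in\cX$.

Expanding the square shows that $\sum_j|M_{j,n}|^2$ increases by at most $2$ per period. Hence $\sum_j|M_{j,N}|\le\sqrt{2JN}$. Put $\nu_j:=\frac1N\sum_nw_{j,n}\delta_{s_n}$. By \eqref{eq:weights},
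\begin{equation}
\label{eq:calib}
\sum_{j=1}^J\Big|\nu_j-\frac{\mu^j}J\Big|\le\sqrt{\frac{2J}N}+\eta+\frac{2Q}{J-Q}+\frac{2J}N.
\end{equation}
The right-hand side is at most $2\eta$ if first $J$ and then $N$ is large.

\item Draw $n$ uniformly, and then $j$ with probability $w_{j,n}$. The conditional expectation of $X^{h_j}(s_n)$ given $n$ is the realized loss $X^{g_n}(s_n)$. By Lemma \ref{lem:basic}(ii),
\[ R_N\le\rho\Big(\sum_j\nu_j\circ(X^{h_j})^{-1}\Big). \]
Moreover, $\sum_j\nu_j$ is the empirical measure of the observations. Thus \eqref{eq:calib} and Lemma \ref{lem:basic}(i) give, on every sequence,
\[ R_N-\pi_N\le\Phi(h_1,\dots,h_J)-\Phi^\ast+2\omega(C\eta)\le V_J+2\omega(C\eta), \]
where $C$ depends only on the market. Letting $N\to\infty$, then $J\to\infty$, and then $\eta\to0$, we obtain $\limsup_N\Reg_N\le\liminf_JV_J$. Together with (a), this proves the theorem.
\qedhere
\end{enumerate}
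\end{proof}

\section{Sharpness of the factors}
\label{sec:sharp}

The market behind Proposition \ref{prop:sharp} offers insurance against a rare crash. In the average value at risk, the premium is counted essentially once, however long it is paid, whereas uninsured crashes accumulate. The manager does not know how long the danger will last.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The upper bounds follow from Theorem \ref{thm:oce}. For the lower bounds, let $\alpha:=1-u$ and $p\in(0,1/K)$.
\begin{enumerate}[(a)]
\item Consider the elementary market with five states: a calm state with loss $g$, a crash with loss $g+(1-g)/(pK)$, an uninsurable crash with loss $1/(pK)$, and two states with the constant losses $0$ and $1$. Let $\mu^\ast$ give probability $p$ to the crash and $1-p$ to the calm state.

We use $K$ regimes of weight $\alpha$, followed by one of weight $1-K\alpha$ if this is positive. For $1\le j\le K-1$, consider the following scenarios, in which all unspecified regimes have loss zero.
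\begin{itemize}
\item[$(A_j)$] The first $j$ regimes have law $\mu^\ast$.
\item[$(B_j)$] As in $(A_j)$, but in regime $j+1$ the uninsurable crash occurs with probability $(K-j)p$, and the loss is zero otherwise.
\item[$(C)$] The first $K-1$ regimes have law $\mu^\ast$, and regime $K$ has constant loss $1$.
\end{itemize}
The position $g=0$ shows that $\Phi^\ast\le j/K$ in $(A_j)$ and $\Phi^\ast\le1$ in $(B_j)$. The position $g=1$ shows that $\Phi^\ast\le1$ in $(C)$.

\item Let $\bar g_1,\dots,\bar g_{K-1}$ be the average positions in scenario $(C)$. The first $j$ of them are also the average positions in $(A_j)$ and $(B_j)$. Set $\sigma_j:=\frac1K\sum_{i\le j}\bar g_i$.

For $X\ge0$ and $P[A]\le\alpha$, we have $\AVaR_u(X)\ge E[X1_A]/\alpha$. Let $A$ consist of all crashes of either kind, which have mass at most $Kp\alpha$, and of a further event of mass $(1-Kp)\alpha$. We take the latter from the calm part of regime $j$ in $(A_j)$ and $(B_j)$, and from regime $K$ in $(C)$. At the average positions, this gives
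\[ \Phi+Kp\ge
\begin{cases}
\bar g_j+j/K-\sigma_j&\text{in }(A_j),\\
\bar g_j+1-\sigma_j&\text{in }(B_j),\\
1+(K-1)/K-\sigma_{K-1}&\text{in }(C).
\end{cases} \]

\item Let $1+\gamma>\Gamma(\AVaR_u)$ and $w:=K/(K-1)$. Apply Lemma \ref{lem:regimes} to rules achieving the factor $1+\gamma$, with $N$ large. Then let $\varepsilon,p\to0$ and use compactness of $[0,1]^{K-1}$. From $(A_j)$ and $(C)$ we obtain numbers $\bar g_j$ such that
\begin{equation}
\label{eq:ski}
\bar g_j-\sigma_j\le\frac{\gamma j}K\quad(j\le K-1),\qquad\frac1w\le\gamma+\sigma_{K-1}.
\end{equation}
Since $\bar g_j-\sigma_j=(K-1)\sigma_j-K\sigma_{j-1}$ and $\sigma_0=0$, induction gives $\sigma_j\le\gamma(w^j-1-j/K)$. The last inequality in \eqref{eq:ski} then implies $1\le\gamma(w^K-1)$. As $w^{-K}=a$, this means $1+\gamma\ge1/(1-a)$.

\item Let $1+\gamma>\Gamma_0(\AVaR_u)$. Argue in the same way with the capital $m=1+\varepsilon$ and the scenarios $(B_j)$ and $(C)$. This yields \eqref{eq:ski} with $\gamma$ in place of $\gamma j/K$. Induction now gives $\sigma_j\le\gamma(w^j-1)$, and hence $\gamma\ge w^{-K}=a$.
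\qedhere
\end{enumerate}
\end{proof}

The next proof adapts the halving adversary used in online assignment problems \cite{ANR}.

\begin{proof}[Proof of Proposition \ref{prop:ph}]
Fix $J\ge1$ and $d:=2^J$. Let $F=0$, let $\cG$ be the unit simplex of $\R^d$, and set $a_i:=d^i$ for $0\le i\le d$. For $D\subset\{1,\dots,d\}$ and $U$ uniform on $[0,1]$, let $\mu^D$ be the law of the vector with coordinates
\[ G_i=a_i1_{\{U\le a_i^{-q}\}}\ \text{ for }i\in D,\qquad G_i=J^2\ \text{ for }i\notin D. \]
The state space is the finite set of all possible values of these vectors. We use $J$ regimes of equal weight.

Given a rule with a large horizon, fix a realization for which the conclusion of Lemma \ref{lem:regimes} holds with $\varepsilon=1$. Define the scenario $(\mu^{D_1},\dots,\mu^{D_J})$ recursively: $D_1:=\{1,\dots,d\}$, and for $j\le J$, the set $D_{j+1}$ is a half of $D_j$ on which $\bar g_j$ has the least total weight. Holding a single option from $D_J$ throughout has risk $1$, so $\pi_N\le2$.

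If some $\bar g_j$ has weight at least $1/2$ outside $D_j$, then $\Phi\ge J/2$, because $\rho_q$ dominates the mean. Otherwise, let $y_i$ be the $i$-th coordinate of $\bar g_j$ for $i\in D_j\setminus D_{j+1}$, and let $y_i:=0$ for $i\in D_{J+1}$. Then $\sum_iy_i\ge J/4$. Under the law in \eqref{eq:Phi}, the loss is at least $y_ia_i$ with probability at least $a_i^{-q}/J$. Integrating over the disjoint, possibly empty, intervals $(a_{i-1},y_ia_i)$ gives
\[ \Phi\ge J^{-1/q}\sum_{i=1}^d\Big(y_i-\frac1d\Big)\ge J^{-1/q}\Big(\frac J4-1\Big). \]
In both cases $R_N\ge J^{-1/q}(J/4-1)-1$, although $\pi_N\le2$. Since $q>1$ and $J$ is arbitrary, $\Gamma_0(\rho_q)=\infty$.
\end{proof}

\section{Additional proofs}
\label{sec:add}

\begin{proof}[Proof of Proposition \ref{prop:stationary}]
Let $\phi_n(g):=\rho(X^g(S_1),\dots,X^g(S_n))$ and $k:=\lceil\sqrt N\rceil$. The rule holds an arbitrary position during the first $k$ periods, and a minimizer $\hat g$ of $\phi_k$ afterwards.

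By Birkhoff's theorem, almost surely all empirical moments of $X^g(S_n)$ converge, simultaneously for all $g$ in a countable dense subset of $\cG$. The losses are bounded, so the empirical laws converge in $\mathcal W_1$, and $\phi_n(g)$ converges by Lemma \ref{lem:basic}(i). The $\phi_n$ share a Lipschitz constant, so they converge uniformly on $\cG$. Therefore
\[ |R_N-\pi_N|\le|R_N-\phi_N(\hat g)|+\phi_N(\hat g)-\min_{\cG}\phi_N\le\omega\Big(\frac{2Bk}N\Big)+2\sup_{\cG}|\phi_N-\phi_k|, \]
and the right-hand side tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANR} Y.~Azar, J.~Naor and R.~Rom, \emph{The competitiveness of on-line assignments}, J. Algorithms \textbf{18} (1995).

\bibitem{BE} D.~Bartl and S.~Eckstein, \emph{Optimal nonparametric estimation of the expected shortfall risk}, arXiv:2405.00357.

\bibitem{BT} D.~Bartl and L.~Tangpi, \emph{Non-asymptotic convergence rates for the plug-in estimation of risk measures}, arXiv:2003.10479.

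\bibitem{BB} F.~Bellini and V.~Bignozzi, \emph{On elicitable risk measures}, Quant. Finance \textbf{15} (2015).

\bibitem{CMZ} A.~Cassel, S.~Mannor and A.~Zeevi, \emph{A general approach to multi-armed bandits under risk criteria}, Conference on Learning Theory, 2018.

\bibitem{DBBZ} F.~Delbaen, F.~Bellini, V.~Bignozzi and J.~F. Ziegel, \emph{Risk measures with the CxLS property}, Finance Stoch. \textbf{20} (2016).

\bibitem{DN} J.~C. Duchi and H.~Namkoong, \emph{Learning models with uniform performance via distributionally robust optimization}, Ann. Statist. \textbf{49} (2021).

\bibitem{EKW} E.~Even-Dar, M.~Kearns and J.~Wortman, \emph{Risk-sensitive online learning}, Algorithmic Learning Theory, 2006.

\bibitem{KF} S.~M. Kakade and D.~P. Foster, \emph{Deterministic calibration and Nash equilibrium}, J. Comput. System Sci. \textbf{74} (2008).

\bibitem{KV} A.~Kalai and S.~Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. \textbf{71} (2005).

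\bibitem{Kan} T.~Kania, \emph{Coherent risk from finite models}, arXiv:2602.00784.

\bibitem{KKR} A.~R. Karlin, C.~Kenyon and D.~Randall, \emph{Dynamic TCP acknowledgment and other stories about $e/(e-1)$}, Algorithmica \textbf{36} (2003).

\bibitem{KMMO} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch and S.~Owicki, \emph{Competitive randomized algorithms for nonuniform problems}, Algorithmica \textbf{11} (1994).

\bibitem{KMS} T.~Kesselheim, M.~Molinaro and S.~Singla, \emph{Online and bandit algorithms beyond $\ell_p$ norms}, Symposium on Discrete Algorithms, 2023.

\bibitem{KS} M.~Kupper and W.~Schachermayer, \emph{Representation results for law invariant time consistent functions}, Math. Financ. Econ. \textbf{2} (2009).

\bibitem{Li} Y.~Li, \emph{Sample average approximation for distributionally robust optimization with $\phi$-divergences}, arXiv:2604.10855.

\bibitem{LPR} Z.~Lotker, B.~Patt-Shamir and D.~Rawitz, \emph{Rent, lease, or buy: randomized algorithms for multislope ski rental}, SIAM J. Discrete Math. \textbf{26} (2012).

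\bibitem{MTY} S.~Mannor, J.~N. Tsitsiklis and J.~Y. Yu, \emph{Online learning with sample path constraints}, J. Mach. Learn. Res. \textbf{10} (2009).

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari, \emph{Online learning: beyond regret}, arXiv:1011.3168.

\bibitem{Vie} N.~Vieille, \emph{Weak approachability}, Math. Oper. Res. \textbf{17} (1992).

\bibitem{VTS} V.~Vovk, A.~Takemura and G.~Shafer, \emph{Defensive forecasting}, Artificial Intelligence and Statistics, 2005.

\bibitem{Web} S.~Weber, \emph{Distribution-invariant risk measures, information, and dynamic consistency}, Math. Finance \textbf{16} (2006).

\bibitem{Zie} J.~F. Ziegel, \emph{Coherence and elicitability}, Math. Finance \textbf{26} (2016).

\bibitem{Zin} M.~Zinkevich, \emph{Online convex programming and generalized infinitesimal gradient ascent}, International Conference on Machine Learning, 2003.

\end{thebibliography}

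\appendix
\section{An inequality from online optimization}

The following is Zinkevich's bound for projected gradient descent \cite{Zin}, in the form used in Section \ref{sec:rules}.

\begin{lemma}
\label{lem:ogd}
Let $\varphi\colon\R\to\R$ be convex, with right derivative satisfying $|\varphi'|\le L$ on $[-B,B]$. For every $n$ there is a rule such that, for all $s_1,\dots,s_n$,
\[ \sum_{i=1}^n\varphi(X^{g_i}(s_i))\le\min_{g\in\cG}\sum_{i=1}^n\varphi(X^g(s_i))+L\,\mathrm{diam}(\cG)\,\sup|G|\,\sqrt n. \]
\end{lemma}

\begin{proof}
We may assume that $L$, $\mathrm{diam}(\cG)$ and $\sup|G|$ are positive. Start from any $g_1\in\cG$. Set $v_i:=\varphi'(X^{g_i}(s_i))G(s_i)$, and let $g_{i+1}$ be the projection of $g_i-\eta v_i$ onto $\cG$. For $g\in\cG$, convexity and the contraction property of the projection give
\[ \varphi(X^{g_i}(s_i))-\varphi(X^g(s_i))\le v_i\cdot(g_i-g)\le\frac{|g_i-g|^2-|g_{i+1}-g|^2}{2\eta}+\frac\eta2|v_i|^2. \]
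Sum over $i$ and choose $\eta=\mathrm{diam}(\cG)/(L\sup|G|\sqrt n)$.
\end{proof}

\end{document}
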